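# The Price of a Changing Regime in Scheduling Multiple Parallelizable Job Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster of $k$ servers often runs several classes of jobs, each with its own mean size and its own limit on the number of servers a job can use. For exponential sizes and stationary Poisson arrivals, Berg, Moseley, Wang and Harchol-Balter showed that Least-Parallelizable-First (LPF) is asymptotically optimal at lighter loads and Shortest-Expected-Remaining-Processing-Time (SERPT) at heavier loads. For two classes, they also gave a policy that adapts to an unknown load regime.

We show that such adaptation is impossible when arrival rates change over time, and we measure the loss. Sizes remain exponential and hidden. An online policy is compared with the best policy that knows the arrivals in advance.

For one non-parallelizable class and one fully parallelizable class whose mean size is smaller by a fixed factor $r>1$, the best competitive ratio for mean response time tends to exactly $r$ as $k\to\infty$. LPF attains it.

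For any fixed number $\ell\ge2$ of classes, with worst-case class parameters that may depend on $k$, the best ratio lies between $\Omega(k^{1-1/\ell}/(\log k)^{1/\ell})$ and $O(k^{1-1/\ell})$. This lower bound uses Poisson arrivals whose load always stays below 1. The upper bound holds for SERPT on every arrival sequence.

## 1 Introduction

Databases, training clusters and data centers share their servers among jobs that parallelize to very different degrees. Demand on these systems is rarely steady, so a scheduler tuned to one load will sooner or later face another.

Berg, Moseley, Wang and Harchol-Balter [1] showed that the right policy depends on the load. Let $\alpha$ be the spare capacity, measured in servers. In Sub-Halfin-Whitt regimes, where $\alpha=\omega(\sqrt{k\log k})$, it is asymptotically optimal to defer parallelizable work by running LPF. In Super-NDS regimes, where $\alpha=o(1)$, it is asymptotically optimal to favor short jobs by running SERPT.

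For one non-parallelizable class and one fully parallelizable class, they also proposed THRESH, which switches between these two policies. Without being told the regime, THRESH is asymptotically optimal in the first family of regimes and in an arbitrarily large part of the second.

This paper asks how far that last result can be pushed. *If the regime is not only unknown but can change, how close to optimal can a scheduler be?*

### 1.1 High-level problem statement

We keep the jobs and servers of [1]. There are $\ell$ classes. A class $i$ job has an exponential size with rate $\mu_i$ and speeds up linearly on up to $c_i$ servers. The scheduler sees classes but not sizes.

We drop the assumption that arrivals are stationary. We compare an online policy with a policy that knows the arrivals in advance but still cannot see sizes. The ratio between their mean response times therefore measures only the cost of not knowing future demand.

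### 1.2 Prior Work

The closest work is [1] and its predecessor [2]. For $c_1=1$ and $c_2=k$, the authors of [2] proved that prioritizing class 1 minimizes the work in the system, and that it is optimal when $\mu_1\ge\mu_2$. The upper bound in our Theorem 1 is a short consequence of their work comparison. Later papers give mean-field optimal policies for concave speedup functions [3] and treat unknown speedup parameters [4]. We know of no earlier competitive-ratio bounds for the model of [1] under changing arrival rates.

Comparing a multiserver policy with one fast server is a standard method [1, 5, 6], and we use it too. In steady state, [1] shows that SERPT holds at most $k\ell$ more jobs on average than the fast server. This additive bound says little about the ratio when the optimum holds far fewer than $k$ jobs, which is the case that determines our exponent.

In worst-case scheduling, sizes are adversarial as well. Leonardi and Raz [7] proved tight logarithmic bounds for non-parallelizable jobs of known size. Chekuri, Khanna and Zhu [8] proved polynomial lower bounds for weighted jobs on parallel machines. Parallelizable jobs have been studied with extra speed [9] and with restricted speedup curves [10]. Random sizes with adversarial arrivals were studied on one machine in [11].

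Our lower bounds borrow a pattern from [7, 8, 12]: make the online policy fall behind, then keep the system busy so that it cannot catch up. With random sizes, the second step also builds a queue for the benchmark. Determining the size of that queue is the main task in our bounds for $\ell$ classes. Our benchmark keeps a small reserve of work to avoid idling, an idea familiar from threshold policies in heavy traffic [13].

### 1.3 The Trade-off

Suppose the system holds many long non-parallelizable jobs while short parallelizable jobs arrive at nearly full load. Serving the long jobs creates a backlog of short ones, which is expensive if the stream continues. Holding the long jobs wastes servers if the stream pauses. When the stream resumes, that wasted capacity takes a long time to recover. An online policy must choose before it knows whether a pause is coming.

The number of classes controls how long a mistake lasts. Informally, one exponential class with about $n$ jobs in the system leaves a fraction $1/n$ of its capacity unused. A second class of longer jobs can absorb all but a fraction $1/n$ of the remainder, and so on. With $\ell$ classes and $n\approx k^{1/\ell}$, only about one server is spare. An online policy can then be stuck with order $k$ jobs while the benchmark holds order $k^{1/\ell}$.

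### 1.4 Contributions

- **The exact price in the setting of THRESH (Theorem 1).** Let $c_1=1$ and $c_2=k$, and fix $r=\mu_2/\mu_1>1$. The best competitive ratio tends to $r$, so in the limit no switching rule has a better guarantee than LPF. Asymptotic optimality already fails when the class mix is fixed and only the total load changes, provided that a short burst of overload is allowed.

- **A polynomial lower bound (Theorem 3).** For each fixed $\ell\ge2$ there are $\ell$ classes, with mean sizes depending on $k$, for which every online policy has ratio $\Omega(k^{1-1/\ell}/(\log k)^{1/\ell})$. The arrivals are Poisson, have at most $2\ell$ phases, and always have load below 1.

- **A nearly matching upper bound (Theorem 6).** For fixed $\ell\ge2$, SERPT is $O(k^{1-1/\ell})$-competitive for all mean sizes and parallelizability levels. It is also $O(\max_i c_i/\min_i c_i)$-competitive. The polynomial loss therefore requires classes that differ widely in parallelizability.

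A factor of $(\log k)^{1/\ell}$ remains between Theorems 3 and 6.

## 2 Model

There are $k$ servers of speed 1. A class $i$ job has size $\mathrm{Exp}(\mu_i)$ and parallelizability level $c_i\in\{1,\dots,k\}$. On $m\le c_i$ servers it is processed at rate $m$. Allocations may be fractional and may change at any time. Sizes are independent of each other and of the arrivals.

Let $N_i(t)$ and $W_i(t)$ be the number and total remaining size of the class $i$ jobs present, with totals $N(t)$ and $W(t)$. No policy sees sizes. Hence, given the observed history, the remaining sizes are independent exponentials, and
$$\mathbb E[N_i(t)]=\mu_i\,\mathbb E[W_i(t)].\tag{1}$$

*Inputs.* An input is a finite list of arrival times and classes. A *phased Poisson input* consists of finitely many bounded time intervals. In each interval the classes arrive as independent Poisson processes with constant rates $\lambda_i$. From now on we measure load in servers: class $i$ has load $a_i=\lambda_i/\mu_i$, and the spare capacity is $k-\sum_i a_i$.

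*Scheduling policies.* An *online* policy knows $k$ and the class parameters. It may use randomization and the entire history of arrivals and completions. LPF gives preemptive priority to smaller $c_i$, and SERPT to larger $\mu_i$. Both go through the jobs in priority order and give each as many of the remaining servers as it can use. Ties are broken by a fixed order of classes and then by arrival time.

*Competitive ratio.* The cost of a policy $\pi$ is its expected total response time,
$$F^\pi=\mathbb E\int N(t)\,dt.$$
On a deterministic input, this is the mean response time multiplied by the number of jobs. Let $F^{\rm OPT}$ be the infimum of the cost over policies that know the input in advance. A policy is *$R$-competitive* if $F^\pi\le R\,F^{\rm OPT}$ on every deterministic input.

By conditioning, an $R$-competitive policy satisfies $F^\pi\le R\,F^{\pi'}$ on every random input and for every policy $\pi'$. We may therefore prove lower bounds with phased Poisson inputs.

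Integrals without limits run over all time. Constants in asymptotic notation may depend on $\ell$.

## 3 Scheduling Two Fixed Classes in a Changing Regime

We begin with the setting in which [1] analyzes THRESH. We show that an online policy cannot even match the better of LPF and SERPT.

**Theorem 1.** *Let $\ell=2$, $c_1=1$ and $c_2=k$, and fix $r=\mu_2/\mu_1>1$.*

1. *Fix $a\in(0,1)$ and $\varepsilon>0$, and let*
$$R_a=\frac{r}{1+(r-1)\,a e^{1-a}}>1.$$
*For all sufficiently large $k$ and every online policy $\pi$, there is a phased Poisson input, with class 1 always bringing a fraction $a$ of the load, on which*
$$F^\pi\ge(R_a-\varepsilon)\min\{F^{\rm LPF},F^{\rm SERPT}\}.$$
2. *LPF is $r$-competitive for every $k$.*

*Since $R_a\to r$ as $a\to0$, the best competitive ratio tends to $r$ as $k\to\infty$.*

We first describe the inputs, then bound the two benchmarks in Lemma 2, and then prove the theorem.

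Scale time so that $\mu_1=1$. Let $Z_2=N_2/r$ and $Z=N_1+Z_2$, so $Z$ is the expected work given the history. Fix a large constant $H\ge1$. Every input starts with load $k^2$ on $[-1/k,0]$, a burst that brings expected work $k$.

- Input $\mathsf A$ continues with load $k$ on $[0,H]$.
- Input $\mathsf B_s$, for $s\in[0,H]$, agrees with $\mathsf A$ until time $s$. It then has no arrivals for time $1-a$, followed by load $k$ for time $H^2$.

**Lemma 2.** *There is a constant $C$, depending only on $a$ and $r$, such that for fixed $H$ and uniformly in $s$,*
$$F^{\rm SERPT}(\mathsf A)\le k(H+C)+o(k),\qquad F^{\rm LPF}(\mathsf B_s)\le k(aH^2+CH)+o(k).$$

*Proof.* Error terms in this proof may depend on $a$, $r$ and $H$. The burst costs $O(1)$, and its completions are dominated by a Poisson variable of mean $r$. Hence $N_1(0)=ak+O(\sqrt k)$ and $Z_2(0)=(1-a)k+O(\sqrt k)$ in $L^2$.

Under either policy, a job runs at its full parallelizability level unless all servers are busy. So once arrivals stop, at time $t_0$, each job finishes within its own remaining size plus $W(t_0)/k$. The cost after $t_0$ is thus at most
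$$\mathbb E\big[W(t_0)(1+N(t_0)/k)\big]\le\mathbb E\big[Z(t_0)+rZ(t_0)^2/k\big].\tag{2}$$

*SERPT on $\mathsf A$.* All servers are busy when $Z>k$. The drift bound of Appendix A gives $\mathbb E[((Z(t)-k)^+)^2]=O(k)$ for $t\in[0,H]$. Hence $\mathbb E[N_1(t)]\le k+o(k)$, and (2) is at most $(1+r)k+o(k)$. When $Z_2>0$, its drift is at most $-ak$, so the same bound gives $\mathbb E\int N_2\le rk/(2a)+o(k)$. Adding these terms proves the first claim.

*LPF on $\mathsf B_s$.* Let $x$ solve $x'=\lambda_1(t)/k-x$ with $x(0)=a$, so that $x\le a$. Let $w$ equal 1 until time $s$, fall at unit rate to $a$ during the pause, and then stay at $a$.

The process $N_1$ has drift $\lambda_1-\min\{N_1,k\}$, and its martingale part has variance $O(k)$. By the inequalities of Doob and Gronwall, $\sup_{0\le t\le t_0}|N_1-kx|=O(\sqrt k)$ in $L^2$.

The process $Z_2$ is the reflection at zero of
$$Z_2(0)+\int_0^t\big(a_2-(k-N_1)^+\big)$$
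plus a martingale of variance $O(k)$. This free process is uniformly within $O(\sqrt k)$ of $k(w-x)\ge0$, again in $L^2$. Reflection is Lipschitz and leaves nonnegative paths unchanged, so the same estimate holds for $Z_2$.

The cost up to $t_0$ is therefore $k\int_0^{t_0}(x+r(w-x))+o(k)$. The integral is at most $r(H+1)$ before the last phase. In the last phase $a-x$ decays exponentially at rate 1, so the integral there is at most $aH^2+r$. Finally, (2) is at most $(1+r)k+o(k)$. ∎

*Proof of Theorem 1.*

**Claim 1.** Run $\pi$ on $\mathsf A$. Let $s$ maximize the continuous function $\mathbb E[N_1(t)]$ over $[0,H]$, and write the maximum as $k\bar x$. On $[0,H]$ we have $\mathbb E[Z(t)]\ge k-1$. Since $N=rZ-(r-1)N_1$,
$$F^\pi(\mathsf A)\ge kH\big(r-(r-1)\bar x\big)-rH.$$

The history up to time $s$ has the same law on $\mathsf B_s$. During the pause, class 1 jobs complete at rate at most $N_1$, so at its end $\mathbb E[N_1]\ge k\bar xe^{-(1-a)}$. The expected work cannot decrease at load $k$, and $N\ge Z$. Hence
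$$F^\pi(\mathsf B_s)\ge kH^2\,\bar x\,e^{-(1-a)}.$$

If $\bar x\le ae^{1-a}R_a$, the first bound is at least $R_akH-rH$. Otherwise the second is at least $R_a\,akH^2$. The claim follows from Lemma 2 by taking $H$ large and then $k$ large.

**Claim 2.** We adapt the work comparison of [2, Theorem 3]. Fix an input and any policy $\pi$. Apply all the service that a policy gives to a class to the oldest job of that class. Report each resulting completion to the policy as the completion of a job of that class, chosen in proportion to its allocation. By memorylessness, this preserves the law of $(N_1,N_2)$ and equation (1). Run LPF and $\pi$ in this way with the same sizes.

Now $W_1^{\rm LPF}>W_1^\pi$ implies $N_1^{\rm LPF}\ge N_1^\pi$, in which case LPF serves class 1 at least as fast as $\pi$. Hence $W_1^{\rm LPF}\le W_1^\pi$ at all times.

Consequently, $W^{\rm LPF}>W^\pi$ implies that LPF has class 2 work and uses all $k$ servers. Hence $W^{\rm LPF}\le W^\pi$ at all times. By (1),
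$$\mathbb E[N^{\rm LPF}(t)]\le r\,\mathbb E[W^{\rm LPF}(t)]\le r\,\mathbb E[W^\pi(t)]\le r\,\mathbb E[N^\pi(t)].\qquad∎$$

## 4 A Lower Bound for Multiple Job Classes

We now let the mean sizes depend on $k$ and ask how large the loss can become.

**Theorem 3.** *Fix $\ell\ge2$ and let $n=(k\ln k)^{1/\ell}$. Consider the classes*
$$\mu_i=n^{i-1}\quad(1\le i\le\ell),\qquad c_1=1,\qquad c_2=\dots=c_\ell=k.$$
*Every online policy has competitive ratio*
$$\Omega(k/n)=\Omega\big(k^{1-1/\ell}/(\ln k)^{1/\ell}\big).$$
*This ratio occurs on one of $\ell$ phased Poisson inputs. Each has at most $2\ell$ phases, and each phase has either no arrivals or spare capacity $1/\ln k$.*

Throughout this section $k$ is sufficiently large. Set
$$\alpha=\frac1{\ln k},\qquad H=\frac k\alpha=n^\ell,\qquad p=\frac1{2\ell},\qquad b=12\ln k.$$
We use four kinds of phases. Classes that are not mentioned have no arrivals.

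| Phase | Length | Loads |
|---|---|---|
| seed | $p/2$ | $a_1=k-\alpha$ |
| block $i$, for $i\ge2$ | $b$ | $a_i=k-\alpha$ |
| pause | $p$ | none |
| hold $i$, for $i\ge1$ | $H$ | $a_i=\alpha(n^i-1)$, and $a_j=\alpha(n^j-n^{j-1})$ for $j>i$ |

Since $k=\alpha n^\ell$, the loads in hold $i$ satisfy
$$\sum_{j\ge i}a_j=k-\alpha,\qquad \sum_{j'\ge j}a_{j'}=k-\alpha\mu_j\ \ (j>i),\qquad \frac{a_j}{\mu_j}\le\alpha n.\tag{3}$$

*Round $j$* is block $j$ followed by a pause. *Input $i$* consists of the seed, then rounds $\ell,\ell-1,\dots,i+1$, then a *final stretch*. For $i\ge2$, the final stretch is block $i$ followed by hold $i$. For $i=1$, it is hold 1.

At the end of each block, an online policy does not know whether a pause or a hold comes next. Lemma 4 shows that some hold catches it with a large backlog. Lemma 5 shows that a policy that knows $i$ does much better.

**Lemma 4.** *Every online policy has cost $\Omega(n^{i-1}kH)$ on input $i$ for some $i$.*

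*Proof.* Let $z_i$ be the expected work in classes $i,\dots,\ell$ at the start of hold $i$ on input $i$. Up to that moment input $i$ agrees with input 1. So for $i\ge2$, $z_i$ is also the expected work in these classes at the end of block $i$ on input 1.

Consider input 1. The seed brings $m=(k-\alpha)p/2$ jobs in expectation, each of mean size 1. The seed and the pauses together last at most $\ell p=1/2$. Each seed job uses at most one server, so class 1 receives expected service at most $m/2$ in these phases.

In block $i$, class $i$ receives expected service at least $(k-\alpha)b-z_i$. This leaves at most $\alpha b+z_i=12+z_i$ for class 1. Therefore
$$z_1\ge\frac m2-\sum_{i=2}^\ell(12+z_i).$$
Since $m/2=(k-\alpha)/(8\ell)$, some $z_i$ is at least $z:=k/(9\ell^2)$.

On that input, the expected work in classes $i,\dots,\ell$ is at least $z-\alpha t$ after $t$ time units of hold $i$. Also $z/\alpha\le H$. By (1), the cost is at least
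$$\frac{\mu_iz^2}{2\alpha}=\frac{n^{i-1}kH}{162\,\ell^4}.\qquad∎$$

**Lemma 5.** *For each $i$, some policy has cost $O(n^iH)$ on input $i$.*

*Proof.* If $i<\ell$, the seed jobs wait until block $i+1$ and have priority during that block. Otherwise round $j$ serves only class $j$.

We *set aside* seed jobs left after block $i+1$ and class $j$ jobs left after round $j$. If $i=\ell$, we set aside all seed jobs. Set-aside jobs are served only when the input has ended and all other jobs are complete. Each round and the final stretch can thus be analyzed from an empty state.

**Step 1: the seed and the rounds.** These last $O(\ln k)$, so the seed jobs cost $O(k\ln k)=O(H)$ here.

In a round $j>i+1$, class $j$ is dominated by an initially empty $M/M/1$ queue with utilization $1-\alpha/k$. It holds at most $k/\alpha=H$ jobs in expectation. In round $i+1$, the seed jobs take at most $k$ units of service in expectation, which adds at most $\mu_{i+1}k=n^ik$ expected jobs.

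The total cost is $O((H+n^ik)\ln k)=O(n^iH)$.

**Step 2: the final stretch when $i\ge2$.** Restart the clock at the beginning of the final stretch and count only its jobs. Let $\Theta$ be the first time at which the hold has ended and all these jobs are complete. Let $Z_j=\sum_{j'\ge j}N_{j'}/\mu_{j'}$, and let $A_j$ count the class $j$ arrivals. By (3), for every $i\ge1$,
$$Q:=\sum_j\frac{\mathbb E[A_j]}{\mu_j^2}\le\ell\alpha nH+\frac{kb}{n}=O(\alpha nH).$$

Run SERPT. For $j>i$, the drift of $Z_j$ is at most $-\alpha\mu_j$ when $Z_j>0$. Appendix A gives
$$\mathbb E\int N_j\le\mu_j\,\mathbb E\int Z_j\le Q/\alpha=O(nH).$$
The drift of $Z_i$ is at most $-\alpha$ when $Z_i>0$, so $\mathbb E\int N_i\le\mu_iQ/\alpha=O(n^iH)$. Appendix A also gives $\mathbb E[Z_i(t)^2]\le2Q$, so $\mathbb E[\Theta]\le b+H+\sqrt{2Q}=O(H)$.

**Step 3: the final stretch when $i=1$.** Keep the notation of Step 2. Let $s=\lceil n\rceil$ and $B=40\ell$, and use the following rule.

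- If $Z_2>B$, give all $k$ servers to classes $2,\dots,\ell$ in SERPT order.
- If $Z_2\le B$, give them $k-s$ servers in SERPT order, and give $\min\{N_1,s\}$ servers to class 1.

Let $K_j$ be the number of servers working on class $j$. Define
$$U(t)=(k-s)\int_0^{\min\{t,H\}}\mathbf 1\{Z_2=0\},$$
the capacity that classes $2,\dots,\ell$ leave unused during the hold. We first show that
$$\mathbb E[U(H)^2]=O(1).\tag{4}$$

Let $\theta=1/(2\ell\alpha)\le n$ and
$$\Psi=e^{\theta U}\prod_{j\ge2}(1+\theta/\mu_j)^{-N_j}.$$
Before time $H$, the drift of $\Psi$ is
$$\theta\Psi\Big(U'+\sum_{j\ge2}K_j-\sum_{j\ge2}\frac{a_j}{1+\theta/\mu_j}\Big).$$
By (3), the last sum is at least $k-\alpha n-\theta\ell\alpha n\ge k-n$.

If $Z_2\le B$, then $U'+\sum_{j\ge2}K_j=k-s$, so the drift is nonpositive. If $Z_2>B$ and $U\le B/2$, then $\Psi\le e^{\theta(U-Z_2/2)}\le1$, because $\ln(1+x)\ge x/2$ on $[0,1]$. In that case the drift is at most $\theta n$.

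Stop at time $H$ or when $U$ reaches $B/2$, whichever comes first. When $U$ reaches $B/2$, we have $Z_2=0$ almost surely, and so $\Psi=e^{\theta B/2}=k^{10}$. Thus
$$k^{10}\Pr(U(H)\ge B/2)\le1+\theta nH\le k^2.$$
Since $U(H)\le kH$, this proves (4).

Now let $Z=Z_1-U$. If $Z>s+B$, then $Z_2>B$ or $N_1>s$. In either case the drift of $Z$ is $-\alpha$ before time $H$ and at most $-s$ afterwards. By Appendix A,
$$\mathbb E\int(Z-s-B)^+\le Q/\alpha,\qquad \mathbb E\big[((Z(H)-s-B)^+)^2\big]\le2Q.$$
Together with (4), the second bound gives $\mathbb E[Z_1(H)^2]=O(H^2)$.

The rule keeps a server busy whenever a job is present. Hence the conditional mean of $\Theta$, given the history at time $H$, is at most $H+Z_1(H)$. In particular $\mathbb E[\Theta]=O(H)$, and by Cauchy–Schwarz,
$$\mathbb E\int N_1\le Q/\alpha+\mathbb E\big[(s+B+U(H))(H+Z_1(H))\big]=O(nH).$$

When $Z_2>B$, its drift is at most $-\alpha n$. Therefore
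$$\mathbb E\int N_2\le n\Big(\frac Q{\alpha n}+B\,\mathbb E[\Theta]\Big)=O(nH).$$

For $j\ge3$, the drift of $Z_j$ is at most $s-\alpha\mu_j\le-\alpha\mu_j/2$ when $Z_j>0$. Hence $\mathbb E\int N_j\le2Q/\alpha=O(nH)$.

**Step 4: the set-aside jobs.** Suppose $K$ jobs with total remaining size $V$ are set aside. They are independent of the final stretch, so their remaining cost is at most $O(H)\,\mathbb E[K]+\mathbb E[KV]$. For $i=\ell$ this is $O(kH)=O(n^\ell H)$.

For $i<\ell$, let $\mathcal G$ be the event that both of the following hold.

- The seed has at most $k$ jobs, each of size at most $b$, with total size at most $0.6pk$.
- In the block of each round, every subinterval of length $t$ receives at most $kt+0.4pk$ work.

On $\mathcal G$, all seed jobs finish in block $i+1$. Each round's block ends with at most $pk$ work of its own class, which the pause clears. Hence $K=0$ on $\mathcal G$.

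Some seed job exceeds size $b$ with probability at most $ke^{-b}=k^{-11}$. The other conditions fail with probability $e^{-\Omega(k/\ln k)}$, by Chernoff's bound and Doob's inequality. Here we use that the centered work arriving in the seed or in a block has log moment generating function at most $2kb\xi^2$ for $|\xi|\le1/2$. Thus $\Pr(\mathcal G^c)\le k^{-10}$.

The number and total size of the jobs arriving before the final stretch both have $L^4$ norm $O(k^2)$. Hölder's inequality gives $\mathbb E[K]=O(k^{-3})$ and $\mathbb E[KV]=O(k^{-1})$. The set-aside jobs therefore cost $O(1)$. ∎

*Proof of Theorem 3.* On the input given by Lemma 4, compare with the policy of Lemma 5. The ratio is $\Omega(n^{i-1}kH/(n^iH))=\Omega(k/n)$. ∎

## 5 The SERPT Policy under Arbitrary Arrivals

We now show that no choice of classes or arrivals gives a larger exponent than Theorem 3.

**Theorem 6.** *For each $\ell\ge2$ there is a constant $C_\ell$ such that, for every $k$ and every set of $\ell$ classes, SERPT has competitive ratio at most*
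$$C_\ell\min\Big\{k^{1-1/\ell},\ \frac{\max_ic_i}{\min_ic_i}\Big\}.$$

SERPT falls behind a single fast server when it leaves servers unused, and it catches up when the fast server idles. Lemma 7 shows that a queue with random sizes cannot stay short without idling, whatever the arrival times. Lemma 8 applies this to one class after another. Lemma 9 bounds the lag at times when SERPT has unused servers.

Fix a deterministic input with $A_j$ jobs of class $j$. Renumber the classes so that $\mu_1\ge\dots\ge\mu_\ell$ is the priority order, and let $\mu_{\ell+1}=0$. By (1), every policy satisfies
$$F^\pi=\sum_i(\mu_i-\mu_{i+1})\,\mathbb E\int W^\pi_{\le i},\tag{5}$$
where $W_{\le i}$ is the work in classes $1,\dots,i$.

As in [1], let SERPT-1 be one server of speed $k$ with the same jobs and priority order. Let $V_j$ be its class $j$ work. SERPT-1 serves classes $1,\dots,i$ at rate $k$ whenever they are present, so $V_{\le i}\le W^\pi_{\le i}$ for every $\pi$. Also, no job can finish faster than it would at its full level. Thus
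$$L:=\max\Big\{F^{\text{SERPT-1}},\ \sum_j\frac{A_j}{c_j\mu_j}\Big\}\le F^{\rm OPT}.$$

Fix $i$ and define the lag
$$d=\mu_i\big(W^{\rm SERPT}_{\le i}-V_{\le i}\big)\ge0.$$
By (5), it suffices to bound $\mathbb E\int d$ by the claimed multiple of $L$ for each $i$.

Let $I_j=\mathbf 1\{V_{\le j}=0\}$, with $I_0=1$. Let $J$ be the fraction of servers that SERPT does not use on classes $1,\dots,i$. The lag is continuous and piecewise linear, starts and ends at zero, and satisfies
$$d'=k\mu_i(J-I_i).\tag{6}$$
For $y\ge0$, define
$$M(y)=\mathbb E\int d\,J\,\mathbf 1\{d>y\}.$$

Call a process *regular* if it is nonnegative, bounded, right-continuous, zero outside a bounded random interval, and monotone on each of finitely many pieces. Write $\mathrm{up}(h)$ for the total increase of such a process $h$.

**Lemma 7.** *Consider one queue with finitely many jobs, deterministic arrival times, independent $\mathrm{Exp}(1)$ sizes, and a deterministic piecewise constant speed $\nu(t)\ge0$. Let $v(t)$ be its work. Let $h$ be a regular process whose value at time $t$ depends only on the sizes of jobs that arrive by time $t$. There is an absolute constant $C$ such that, for all $n\ge1$,*
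$$\mathbb E\int h\,\nu\,e^{-v/n}\le Cn\,\mathbb E\int h\,\nu\,\mathbf 1\{v=0\}+Cn^2\,\mathbb E[\mathrm{up}(h)].$$

*Proof.* Use the filtration that reveals each size on arrival. Let $U(t)=\int_0^t\nu\,\mathbf 1\{v=0\}$ be the unused service.

Condition on the history at a finite stopping time $\sigma$. Let $\sigma'$ be the first time at which $U-U(\sigma)$ reaches $n$. The service delivered during $[\sigma,\sigma')$ while $0<v\le n$ equals the total decrease of $\min\{v,n\}$. This is at most $n$ plus the total size of the jobs that arrive in $(\sigma,\sigma')$ and find work less than $n$.

Number the jobs arriving after $\sigma$ as $0,1,2,\dots$. Suppose job $q$ arrives at time $t_q$ and finds work $w_q$. Let $\Gamma_q$ be the total size of jobs $0,\dots,q-1$, and set
$$Y_q:=n+v(\sigma)+\Gamma_q-\int_\sigma^{t_q}\nu\;=\;w_q+n-\big(U(t_q)-U(\sigma)\big).$$

If $t_q<\sigma'$ and $w_q<n$, then $Y_0,\dots,Y_q$ are positive and $Y_q\le2n$. By Lemma 11 in Appendix B, the expected number of indices with the latter property is $O(n^2)$. The size of job $q$ is independent of $Y_0,\dots,Y_q$, so these jobs have expected total size $O(n^2)$. Adding at most $n$ units of unused service, we find that $\int_\sigma^{\sigma'}\nu\,\mathbf 1\{v\le n\}$ has conditional mean $O(n^2)$.

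Now let $\sigma\le\tau$ be stopping times. Cut $[\sigma,\tau)$ each time $U$ grows by another $n$. Whether a piece starts before $\tau$ is known when it starts. The number of pieces is at most $\mathbf 1\{\sigma<\tau\}+(U(\tau)-U(\sigma))/n$. Therefore
$$\mathbb E\int_\sigma^\tau\nu\,\mathbf 1\{v\le n\}\le O(n)\,\mathbb E\int_\sigma^\tau\nu\,\mathbf 1\{v=0\}+O(n^2)\Pr(\sigma<\tau).$$

For each $y>0$, the set $\{t:h(t)>y\}$ is a finite union of intervals whose endpoints are stopping times. The number of these intervals, integrated over $y$, equals $\mathrm{up}(h)$. Summing over the intervals and integrating over $y$ proves the lemma with $\mathbf 1\{v\le n\}$ in place of $e^{-v/n}$.

Finally, apply that bound at $n,2n,3n,\dots$ and use $e^{-v/n}\le\sum_{m\ge1}e^{1-m}\mathbf 1\{v\le mn\}$. ∎

Each use of Lemma 7 costs a factor of $n$. The second bound below saves one factor by paying for one class with its own work. This saving produces the exponent $1-1/\ell$.

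**Lemma 8.** *Let $y\ge1$, $\eta>0$, $n\ge1$ and $h=\min\{(d-y)^+,\eta\}$. Then*
$$\mathbb E\int h\le\frac{\eta L}{n}+O(n^{\ell+1})\,M(y).\tag{7}$$
*Moreover, for each $j\le i$,*
$$\mathbb E\int h\le\frac{\eta L}n+O(n^{\ell-1})\Big(M(y)+\frac{\eta A_j}{k\mu_j}\Big)+O(n^\ell)\,\frac{M(y)}y.\tag{8}$$

*Proof.* Let $v_j=\mu_jV_j$ and $v=v_1+\dots+v_i$. Define
$$\Phi_j=\mathbb E\int h\,I_j\,e^{-v/n}\quad(0\le j\le i),\qquad u=\frac{\mathbb E[\mathrm{up}(h)]}{k\mu_i}.$$
Since $1-e^{-v/n}\le v/n$ and $\mathbb E\int v\le L$,
$$\mathbb E\int h\le\eta L/n+\Phi_0.$$

Because $h$ is a function of $d$, and $d$ starts and ends at zero, $\int h\,d'=0$. Equation (6) then gives
$$\Phi_i=\mathbb E\int hI_i=\mathbb E\int hJ\le M(y).$$
It also gives $u\le\mathbb E\int J\,\mathbf 1\{d>y\}\le M(y)/y$.

To compare $\Phi_{j-1}$ with $\Phi_j$, condition on the sizes of all jobs outside class $j$. Then $v_j$ is the work in a queue as in Lemma 7, with speed $\nu=k\mu_jI_{j-1}$. Apply that lemma to
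$$h_j=h\exp\big(-(v_{j+1}+\dots+v_i)/n\big).$$
This process is regular, since on each of finitely many pieces it is a linear function times an exponential.

The sum $v_{j+1}+\dots+v_i$ decreases only when $I_j=1$, and then at rate at most $k\mu_j$. Hence
$$\mathbb E[\mathrm{up}(h_j)]\le\mathbb E[\mathrm{up}(h)]+\frac{k\mu_j}{n}\Phi_j.$$
Dividing the bound of Lemma 7 by $k\mu_j\ge k\mu_i$ yields
$$\Phi_{j-1}\le2Cn\,\Phi_j+Cn^2u.\tag{9}$$
Using (9) for $j=1,\dots,i$ proves (7).

SERPT-1 serves class $j$ exactly when $I_{j-1}-I_j=1$, which lasts $A_j/(k\mu_j)$ in expectation. So we also have
$$\Phi_{j-1}\le\Phi_j+\frac{\eta A_j}{k\mu_j}.$$
Using this for the chosen class, and (9) for the other $i-1$ classes, proves (8). ∎

Let $j^*\le i$ minimize $c_j\mu_j$, and define
$$D=\frac{k\mu_i}{c_{j^*}\mu_{j^*}}\le\frac k{\min_jc_j}.$$

**Lemma 9.** *We have $M(y)\le L$ for all $y\ge0$, and $M(y)\le8e^{-y/8}L$ for $y\ge4D$.*

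*Proof.* When $J>0$, every job in classes $1,\dots,i$ runs at its full level. A class $j$ job can do so for expected time at most $1/(c_j\mu_j)$. Writing $N_{\le i}$ for the number of these jobs,
$$\mathbb E\int N_{\le i}\,\mathbf 1\{J>0\}\le L.\tag{10}$$

Fix a time, and condition on an observed history with $J>0$. Then $d\le X:=\mu_iW^{\rm SERPT}_{\le i}$. The variable $X$ is a sum of $N_{\le i}$ independent exponentials, each of mean at most 1. With (10), this proves the first claim.

Since $\sum_{j\le i}c_jN_j\le k$, these means sum to at most $D$. An exponential of mean $m\le1$ has moment generating function $(1-m/2)^{-1}\le e^m$ at $1/2$. So the conditional mean of $e^{X/2}$ is at most $e^D\le e^{y/4}$.

We have $X\mathbf 1\{X>y\}\le8e^{X/2-3y/8}$. The left side therefore has conditional mean at most $8e^{-y/8}$, and it vanishes when $N_{\le i}=0$. The second claim now follows from (10). ∎

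*Proof of Theorem 6.* We first dispose of large lags. Let $Y\ge\max\{4D,1\}$. Apply (7) with $\eta=1$ and $n=y^2$ at each $y=Y,Y+1,\dots$. By Lemma 9,
$$\mathbb E\int(d-Y)^+\le L\sum_{y=Y,Y+1,\dots}\Big(y^{-2}+O\big(y^{2\ell+2}e^{-y/8}\big)\Big)=O(L).\tag{11}$$

For the first bound, let $n=k^{1/\ell}$ and $R=k/n=n^{\ell-1}$. Split the lag as
$$d=\min\{d,R\}+\min\{(d-R)^+,4D\}+(d-R-4D)^+.$$

Whenever $d>0$, SERPT has a job, and its highest-priority job runs at its full level. The expected time with $d>0$ is thus at most $L$, and the first term contributes at most $RL$.

For the second term, apply (8) with $y=R$, $\eta=4D\le4k$ and $j=j^*$. Note that
$$\frac{\eta A_{j^*}}{k\mu_{j^*}}=\frac{4\mu_i}{\mu_{j^*}}\cdot\frac{A_{j^*}}{c_{j^*}\mu_{j^*}}\le4L.$$
The contribution is at most $4RL+O(RL)+O(kL/R)$, which is $O(RL)$ because $k/R=n\le R$.

The third term contributes $O(L)$ by (11). Hence $\mathbb E\int d=O(k^{1-1/\ell}L)$.

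For the second bound, take $Y=4k/\min_jc_j$ and use $\min\{d,Y\}\le dJ+Y(1-J)$. Lemma 9 gives $\mathbb E\int dJ\le L$, while
$$\mathbb E\int(1-J)=\sum_{j\le i}\frac{A_j}{k\mu_j}\le\frac{\max_jc_j}{k}\,L.$$
Together with (11), this gives $\mathbb E\int d=O(L\max_jc_j/\min_jc_j)$. Summing over $i$ in (5) completes the proof. ∎

## 6 Conclusion

In the two-class setting of THRESH, an unknown regime costs nothing asymptotically in the ranges covered by [1]. A changing regime costs exactly the factor $\mu_2/\mu_1$ when the parallelizable jobs are the shorter ones. Over all sets of $\ell$ exponential classes, with $\ell$ fixed, the worst-case cost is $k^{1-1/\ell+o(1)}$, and SERPT already attains this exponent.

We have not determined which side of the remaining $(\log k)^{1/\ell}$ gap is correct. We also do not know the exact limiting ratio for general fixed classes. Finally, our upper bound uses exponential sizes, and the answer for other size distributions is open.

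## Appendix A: A Transient Drift Bound

Consider a phased Poisson input and a set $\mathcal C$ of classes. Let
$$Z=\sum_{j\in\mathcal C}N_j/\mu_j-U,$$
where $U$ is adapted, nondecreasing and Lipschitz, with $U(0)=0$. In most of our applications $U=0$. If $K_j$ servers work on class $j$, the *drift* of $Z$ is $\sum_{j\in\mathcal C}(a_j-K_j)-U'$. Let $A_j$ count the class $j$ jobs that are present at time 0 or arrive later. The following is a standard quadratic drift estimate.

**Lemma 10.** *Suppose the drift of $Z$ is at most $-\beta\le0$ whenever $Z>z$. Then, for all $t\ge0$,*
$$\mathbb E\big[((Z(t)-z)^+)^2\big]+2\beta\,\mathbb E\int_0^t(Z-z)^+\le\mathbb E\big[((Z(0)-z)^+)^2\big]+2\sum_{j\in\mathcal C}\frac{\mathbb E[A_j]}{\mu_j^2}.$$

*Proof.* The function $f(x)=((x-z)^+)^2$ satisfies $f(x+\delta)\le f(x)+f'(x)\delta+\delta^2$. Apply Dynkin's formula to $f(Z)$. The first-order terms contribute at most $-2\beta(Z-z)^+$ per unit time. Each class $j$ job causes at most two jumps of size $1/\mu_j$, which bounds the second-order terms. ∎

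## Appendix B: A Random Walk Near a Moving Barrier

The next lemma shows that a deterministic barrier cannot follow a random walk closely for long without being hit. The bound does not depend on the barrier or on the length of the walk.

**Lemma 11.** *Let $\Gamma_q$ be the sum of the first $q$ terms of an independent $\mathrm{Exp}(1)$ sequence. Let $f_0,\dots,f_K$ be real numbers, and put $Y_q=\Gamma_q-f_q$. Let $\zeta$ be the first $q$ with $Y_q\le0$, or $\infty$ if there is none. Then, for $n\ge1$,*
$$G(n):=\sum_{q=0}^K\Pr(q<\zeta,\ Y_q\le n)\le Cn^2,$$
*where $C$ is an absolute constant.*

*Proof.* By monotonicity we may take $n$ to be an integer. Let $m=16n^2+1$, and let $g$ be the density of $\Gamma_m$, extended by zero to negative arguments. We claim that
$$g(x)\le e^7g(x-n)+\tfrac18\,g(x+n)\qquad(x>0).\tag{12}$$

The derivative $(\ln g)'(x)=16n^2/x-1$ is decreasing, and it equals $3/n$ at $x_0=16n^2/(1+3/n)\ge4n^2$. If $x+n\le x_0$, then $g(x+n)\ge e^3g(x)\ge8g(x)$. Otherwise $x-n>x_0-2n\ge x_0(1-\frac1{2n})>0$. On $[x-n,x]$ we then have
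$$(\ln g)'\le(1+3/n)(1+1/n)-1\le7/n,$$
so $g(x)\le e^7g(x-n)$. This proves (12).

Fix $q\ge m$ and let $X=\Gamma_q-\Gamma_{q-m}$. Condition on the first $q-m$ terms and on the ratios of the next $m$ terms to $X$. A sum of independent $\mathrm{Exp}(1)$ variables is independent of these ratios, so $X$ still has density $g$. Each $Y_p$ with $p\le q$ is now a nondecreasing function of $X$. It is constant for $p\le q-m$, and $Y_q-X$ is constant.

Suppose the value $X=x$ gives $q<\zeta$ and $Y_q\le n$. Then the value $x+n$ gives $q<\zeta$ and $Y_q\le2n$. The value $x-n$, if positive, gives $q-m<\zeta\le q$. Integrating (12) over all such $x$ and removing the conditioning,
$$\Pr(q<\zeta,\ Y_q\le n)\le e^7\Pr(q-m<\zeta\le q)+\tfrac18\Pr(q<\zeta,\ Y_q\le2n).$$

Sum over $q\ge m$, and bound each term with $q<m$ by 1. Since $m\le17n^2$,
$$G(n)\le17(1+e^7)\,n^2+\tfrac18\,G(2n).$$
Iterating, and using $G\le K+1$, gives $G(n)\le34(1+e^7)\,n^2$. ∎
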